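# The Degrees of Freedom of Kernel-Based Shape Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonicity and convexity of a function learned from payoffs can be tested by applying a one-sided Wald statistic to its estimated derivatives on a grid. Existing theory holds the grid fixed, and we ask what happens when it is refined. We show that the test remains valid under serial dependence uniformly over all grids, including the whole testing region, and that its critical value stays bounded. For a Matérn kernel of Sobolev order $m$, a derivative of order $k$ and $n$ equally spaced points, the mean of the limiting chi-bar-square law is of exact order $\min\{n,\mathcal N(\lambda)^{2m/(2m-k)}\}$, where $\mathcal N(\lambda)$ is the effective dimension at penalty $\lambda$. The test can thus have polynomially more degrees of freedom than the estimator. On fine grids we identify the sharp constant and the detection threshold. Refinement reduces the size of detectable violations by a power of the effective dimension.

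## 1 Introduction

At how many maturities should one check that term premia increase? Does a test of convexity become weaker when more points are examined? Sen (2025) tests such restrictions by fitting a function to observed payoffs with kernel ridge regression and measuring the covariance-adjusted distance of its derivatives, on a finite grid, from the nonnegative orthant. The theory there keeps the grid fixed and requires an invertible covariance matrix. Most of the applications use five points per region.

Two intuitions suggest that a coarse grid is sensible. Each new point adds an inequality, so the critical value should diverge while the covariance matrix becomes singular. And a fit with effective dimension $\mathcal N(\lambda)$ should be exhausted by about $\mathcal N(\lambda)$ evaluations. We show that both intuitions are wrong.

Our approach is to view the statistic as the cost of lifting a Gaussian process above zero. This cost stays finite as the grid fills the region, and the feasible test is valid with no relation between grid size and sample size. For Matérn kernels, the degrees of freedom keep growing after the grid size passes $\mathcal N(\lambda)$, and saturate at order
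$$d\asymp\mathcal N(\lambda)^{2m/(2m-k)}.$$
Beyond that point, the statistic divided by $d$ converges to the value of a deterministic variational problem, which also governs power. With $T$ observations, a fixed grid cannot detect violations smaller than $\mathcal N(\lambda)^{k+1/2}/\sqrt T$, whereas a fine grid detects those of order $\sqrt{d/T}$. At the smaller scale $1/\sqrt T$, the fine-grid test responds to a single weighted average derivative.

The testing theory originates with Kudô (1963) and Wolak (1989). Koning and Bekker (2019) and Koning (2019) write the statistic as a maximum over nonnegative weights, and observe that it can exist when the covariance estimate is singular. We use their form. Kato and Kuriki (2013) treat a continuum of inequalities for polynomials, and Dospolova (2023) studies angles of infinite-dimensional cones. Chernozhukov, Lee and Rosen (2013) and Chetverikov (2019) handle many inequalities through maxima of studentized statistics, a different construction from the one studied here.

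Our degrees of freedom are the *statistical dimension* of Amelunxen et al. (2014). Wei, Wainwright and Guntuboyina (2019) and Han, Sen and Shen (2022) describe the power of general cone tests through this dimension and the mean of the Gaussian projection. They also show that power can be very uneven across directions. Our contribution is to determine the dimension and the favored direction for the cone induced by a ridge estimator. The closest probabilistic phenomenon appears in Feldheim, Feldheim and Nitzan (2021, Corollary 5), who give upper bounds on the probability that a stationary Gaussian process stays positive when its spectrum vanishes at zero and has heavy tails. Our sharp limit uses the subadditive method of stochastic homogenization (Dal Maso and Modica, 1986) and De Giorgi's slicing argument.

Section 2 sets out the framework, and Section 3 establishes validity on arbitrary grids. Section 4 determines the degrees of freedom and local power, and Section 5 concludes. All proofs are in the Appendix.

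## 2 General framework

**Notation.** We write $f_-=\max(-f,0)$ and $\mathcal If(x)=\int_0^xf$. The norm of $L^2[0,1]$ is $\|\cdot\|_2$. The spaces $H^j(J)$ and $H_0^j(J)$ are the usual Sobolev spaces, with elements of the latter extended by zero. Constants in $\lesssim$ and $\asymp$ depend on neither the penalty nor the grid. The standard normal distribution function is $\Phi$.

### 2.1 Estimator and Wald statistic

We follow Sen (2025). A function $h$ in a separable reproducing kernel Hilbert space $\mathscr H$ generates the payoff $\langle h,\psi_t\rangle$, which is compared with a target $Y_t$. Set
$$\Sigma=\mathbb E[\psi_t\otimes\psi_t],\qquad \Sigma_\lambda=\Sigma+\lambda,\qquad h_\lambda=\Sigma_\lambda^{-1}\mathbb E[Y_t\psi_t],\qquad \mathcal N(\lambda)=\operatorname{tr}(\Sigma\Sigma_\lambda^{-1}).$$
Let $Q_\lambda$ be the long-run covariance of the scores $\xi_t=(Y_t-\langle h_\lambda,\psi_t\rangle)\psi_t-\lambda h_\lambda$, and let $V=\Sigma_\lambda^{-1}Q_\lambda\Sigma_\lambda^{-1}$. Hats denote sample counterparts, with $\widehat Q$ the Bartlett estimator of bandwidth $L_T$.

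**Assumption 1 (Sampling).** The process $(\psi_t,Y_t)$ is bounded, strictly stationary and strongly mixing, with coefficients $O(j^{-r})$ for some $r>2$. Moreover, $L_T\to\infty$ and $L_T=o(T^{1/4})$.

The testing region $I$ is compact. The tested derivative at $x$ is $\langle h,\varphi(x)\rangle$, where $\varphi\colon I\to\mathscr H$ is continuous. Put $\theta(x)=\langle h_\lambda,\varphi(x)\rangle$ and $\Omega(x,y)=\langle\varphi(x),V\varphi(y)\rangle$. Sen (2025, Theorems 4.3 and 4.5) proves that, under Assumption 1 and for fixed $\lambda,x,y$,
$$\sqrt T(\widehat h-h_\lambda)\xrightarrow{d}G\ \text{ in }\mathscr H,\qquad \widehat\Omega(x,y)\xrightarrow{p}\Omega(x,y),\tag{2.1}$$
where $G$ is centered Gaussian with covariance $V$. We write $Z(x)=\langle G,\varphi(x)\rangle$ and $\Omega[\nu]=\iint\Omega\,d\nu\,d\nu$.

For a nonempty closed set $S\subset I$, define
$$\Lambda_S(z;\Omega)=\sup_{\nu}\frac{(\int z\,d\nu)_-}{\Omega[\nu]^{1/2}},\qquad W_T(S)=\Lambda_S(\sqrt T\,\widehat\theta;\widehat\Omega)^2,$$
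where $\nu$ ranges over probability measures on $S$. If $S$ is finite and the estimated covariance matrix is invertible, $W_T(S)$ is exactly Sen's statistic; see (A.2). We abbreviate $\Lambda_S(z;\Omega)$ to $\Lambda_S(z)$ and set
$$W(S)=\Lambda_S(Z)^2,\qquad\delta_\lambda(S)=\mathbb E\,W(S).$$
We call $\delta_\lambda(S)$ the *degrees of freedom* of the test.

**Assumption 2 (Nondegenerate averages).** $\Omega[\nu]>0$ for every probability measure $\nu$ on $I$.

### 2.2 Matérn kernels and regular payoffs

The next two assumptions are used only in Section 4. The first implies Assumption 2.

**Assumption 3 (Matérn model).** The domain is $[0,1]$, and $I\subset(0,1)$ is a nondegenerate interval. The kernel is Matérn with smoothness $m-\frac12$ for an integer $m\ge2$, scaled to be the Green function of $\mathcal L=(\kappa^2-D^2)^m$. We test $h_\lambda^{(k)}\ge0$, where $1\le k\le m-1$. For all small $\lambda$ and all $h\in\mathscr H$,
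$$\langle h,\Sigma h\rangle=\langle h,Ah\rangle_2,\qquad\langle h,Q_\lambda h\rangle=\langle h,R_\lambda h\rangle_2,$$
where $A$ and $R_\lambda$ are self-adjoint on $L^2[0,1]$, with spectra in a fixed compact subset of $(0,\infty)$.

**Assumption 4 (Local noise level).** As $\lambda\downarrow0$, $R_\lambda\to R$ in operator norm. There are a bounded function $p$ and a positive continuous function $s$, acting by multiplication, such that $A-p$ and $R-s^2$ are compact.

Throughout, set
$$q=2m-k,\qquad N=\lambda^{-1/(2m)},\qquad d=\lambda^{-1/q}=N^{2m/q}.$$
Under Assumption 3, $\mathscr H=H^m[0,1]$ and the eigenvalues of $\Sigma$ are of order $j^{-2m}$. Hence $\mathcal N(\lambda)\asymp N$.

**Example 2.1 (Portfolio payoffs).** Let $Y_t=\langle h_0,\psi_t\rangle+\varepsilon_t$ with $h_0\in\mathscr H$. Suppose the errors are i.i.d., centered, bounded, of variance $\sigma^2>0$ and independent of $(\psi_t)$, and that $(\psi_t)$ has summable maximal correlations. Then
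$$0\le R_\lambda-\sigma^2A\le C\|h_0-h_\lambda\|_{\mathscr H}^2A,$$
so $R=\sigma^2A$ whenever $A$ is invertible. An equally weighted portfolio of $M$ firms, whose characteristics are independent with positive continuous density $f$, has $A=f/M+(1-1/M)f\otimes f$. Ordinary regression is the case $M=1$. The simulation design of Sen (2025) has $A=2+1\otimes1$. The operator conditions in Assumptions 3 and 4 hold in each case.

## 3 Statistical inference on arbitrary grids

Fix $\alpha\in(0,\frac12)$. Given the data, let $\widehat Z$ be a centered Gaussian process with covariance $\widehat\Omega$. The test rejects when $W_T(S)$ exceeds the conditional $(1-\alpha)$-quantile of $\Lambda_S(\widehat Z;\widehat\Omega)^2$.

**Theorem 3.1 (Validity on all grids).** *Fix $\lambda>0$ and suppose Assumptions 1 and 2 hold.*

1. *For every $S$, $\delta_\lambda(S)\le\min\{\#S,\delta_\lambda(I)\}<\infty$, and the law of $W(S)$ is a mixture $\sum_{j\ge0}w_j\chi_j^2$.*
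2. *Almost surely on $\{W(S)>0\}$, the supremum defining $W(S)$ is attained by a measure with at most $M$ atoms, where $\mathbb EM\le\delta_\lambda(S)$.*
3. *Let $S_T$ be any deterministic sequence of nonempty closed subsets of $I$. If $\theta\ge0$ on $S_T$, the upper limit of the rejection probability is at most $\alpha$. The probability tends to $\alpha$ if $\theta=0$ on $S_T$, and to one if $\limsup_T\min_{S_T}\theta<0$.*

The grid may therefore have more points than there are observations, or be all of $I$. No regularization of $\widehat\Omega$ is needed. Part 2 says that the limiting statistic on a continuum selects its own finite grid.

## 4 Degrees of freedom and local power

We now let $\lambda\downarrow0$ in the limit law. A *regular grid* of size $n$ is a set $I\cap(x_0+\Delta\mathbb Z)$ with $n\ge1$ points. We count $I$ itself as a regular grid with $n=\infty$.

### 4.1 Saturation

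**Theorem 4.1 (Order of the degrees of freedom).** *Under Assumption 3, for all sufficiently small $\lambda$ and all regular grids,*
$$\delta_\lambda(S)\asymp\min\{n,d\}.$$

The exponent has a heuristic explanation in terms of the equivalent kernel of Silverman (1984). At frequency $\omega$, the derivative estimator multiplies the noise by about $\omega^k/(1+\lambda\omega^{2m})$. Shrinkage begins at $\omega\approx N$, but this factor returns to its low-frequency level only at $\omega\approx d$. Oscillations below frequency $d$ are cheaper to cancel individually than to cover by raising the whole derivative curve.

### 4.2 Sharp asymptotics

Let $\dot B$ be white noise on $\mathbb R$, and let $B=\mathcal I^q\dot B$. If $F-B\in H^q(J)$, write $\mathcal E(F;J)=\int_J|(F-B)^{(q)}|^2$. Define
$$\Psi(\ell)=\inf_{F\ge0}\Big\{\mathcal E(F;[0,\ell])+2\int_0^\ell F\Big\},\qquad\gamma_q=\sup_{\ell>0}\frac{\mathbb E\Psi(\ell)}{\ell},\qquad\rho=\frac2{2q+1}.$$
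The constant $\gamma_q$ depends only on $q$, and is positive and finite by Lemma C.1. For $\beta\in H_0^k(I)$, let
$$\|\beta\|_*=\|R^{1/2}A^{-1}\beta^{(k)}\|_2.$$
This is the limiting standard deviation of the weighted average derivative $\int\beta Z$. For $\eta\in C(I)$, set
$$\mathcal C(\eta)=\max_{\beta\in H_0^k(I),\ \beta\ge0}\Big\{\gamma_q\int_I(s\beta)^\rho-2\int_I\beta\eta-\|\beta\|_*^2\Big\}.\tag{4.1}$$
The objective is continuous and strongly concave, so it has a unique maximizer. We denote the maximizer at $\eta=0$ by $\beta_*$. It is nonzero because $\rho<1$, and optimizing over its multiples gives
$$\mathcal C(0)=2q\|\beta_*\|_*^2.\tag{4.2}$$

**Theorem 4.2 (Variational limit).** *Suppose Assumptions 3 and 4 hold. Let $\lambda\downarrow0$ along regular grids with $n/d\to\infty$. Then, for every $\eta\in C(I)$,*
$$d^{-1}\Lambda_S(Z+\sqrt d\,\eta)^2\xrightarrow{p}\mathcal C(\eta),\qquad\text{and}\qquad\delta_\lambda(S)\sim\mathcal C(0)\,\lambda^{-1/(2m-k)}.$$

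For homoskedastic regression with uniform design, rescaling (4.1) gives $\mathcal C(0)=c_{m,k}|I|^{2m/q}$, where $c_{m,k}$ depends only on $m$ and $k$. The degrees of freedom are thus superlinear in the length of the testing region.

### 4.3 Local power

Fix $h\in\mathscr H$ and consider
$$Y_t=\frac a{\sqrt T}\langle h,\psi_t\rangle+\varepsilon_t,\qquad\mathbb E[\varepsilon_t\psi_t]=0,$$
where $(\psi_t,\varepsilon_t)$ satisfies Assumptions 1, 3 and 4. Let $\pi_\lambda$ be the limit, as $T\to\infty$, of the rejection probability of the feasible test. The amplitude $a$ and the regular grid may depend on $\lambda$.

**Corollary 4.3 (Coarse and fine grids).** *As $\lambda\downarrow0$, the following statements hold.*

1. *If $n=O(N)$ and $a=o(N^{k+1/2}/\sqrt n)$, then $\pi_\lambda\to\alpha$.*
2. *If $n/d\to\infty$ and $a=t\sqrt d$ for a fixed $t$, then $\pi_\lambda\to1$ when $\mathcal C(th^{(k)})>\mathcal C(0)$, and $\pi_\lambda\to0$ when $\mathcal C(th^{(k)})<\mathcal C(0)$. If $h^{(k)}$ is negative somewhere in $I$, the first case holds for all large $t$.*
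3. *If $n/d\to\infty$ and $a=1$, there are numbers $e_\lambda\in[\frac1{2q},\frac1q]$, independent of $h$, such that*
$$\pi_\lambda=\Phi\Big(\Phi^{-1}(\alpha)-\sqrt{e_\lambda}\,\frac{\int_I\beta_*h^{(k)}}{\|\beta_*\|_*}\Big)+o(1).$$

Since $\sqrt d=o(N^k)$, fine grids have power tending to one against violations that every regular grid of size $O(\mathcal N(\lambda))$ misses. For the Matérn-5/2 kernel, the orders are as follows.

| Restriction | Saturation level $d$ | Amplitude needed on a fixed grid (at least) | Amplitude sufficient on a fine grid |
|---|---|---|---|
| Monotonicity | $N^{6/5}$ | $N^{3/2}$ | $N^{3/5}$ |
| Convexity | $N^{3/2}$ | $N^{5/2}$ | $N^{3/4}$ |

Part 3 shows that the test retains power at the parametric rate although its degrees of freedom diverge. At that rate it has the power of a one-sided $t$-test of $\int\beta_*h^{(k)}\ge0$ that uses a fraction $e_\lambda$ of the sample. In particular, it is biased against violations whose $\beta_*$-weighted average is positive.

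## 5 Conclusion

Refining the grid preserves the asymptotic validity of a kernel-based Wald test and can raise its power substantially. The number of points at which the test saturates exceeds the effective dimension by a power that depends on the kernel and on the derivative being tested.

As in Sen (2025), the null hypothesis concerns the regularized target. The results of Section 4 take $T\to\infty$ before $\lambda\downarrow0$, so they give only qualitative guidance at small effective dimensions. We have not evaluated $\gamma_q$ in closed form or studied finite-sample performance.

# Appendix

## A Technical preliminaries

### A.1 Cited results

Let $\Pi$ be the projection of a standard Gaussian vector onto a polyhedral cone. Let $M$ be the dimension of the face whose relative interior contains $\Pi$. Then $\|\Pi\|^2$ has law $\sum_j\Pr(M=j)\chi^2_j$ (McCoy and Tropp, 2014). If its mean is $\delta$, its variance lies in $[2\delta,4\delta]$, and its standardized law tends to the normal law whenever $\delta\to\infty$ (Goldstein, Nourdin and Peccati, 2017, Theorem 1.1).

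Bounded centered Hilbert-valued variables with strong mixing coefficient $\alpha_0$ satisfy $|\mathbb E\langle X,X'\rangle|\le10\alpha_0\|X\|_\infty\|X'\|_\infty$ (Dehling and Philipp, 1982, Lemma 2.2).

### A.2 Duality

Let $\mathcal D=V^{1/2}\mathscr H$ be the Cameron–Martin space of $G$, with norm $\|\cdot\|_\lambda$. For every signed measure $\nu$,
$$\Omega[\nu]^{1/2}=\sup\Big\{\int\langle v,\varphi\rangle\,d\nu:\|v\|_\lambda\le1\Big\}.\tag{A.1}$$
Under Assumption 2, weak compactness bounds $\Omega[\nu]$ away from zero over probability measures. Hence $\Lambda_S(z)^2=\max_\nu\{-2\int z\,d\nu-\Omega[\nu]\}$, the maximum being over finite nonnegative measures on $S$. It follows that
$$\Lambda_S(z)=\min\{\|v\|_\lambda:z+\langle v,\varphi\rangle\ge0\text{ on }S\}.\tag{A.2}$$
Indeed, (A.1) shows that every feasible $v$ has norm at least $\Lambda_S(z)$. At a maximizing $\nu$, the first-order conditions say that $v=V\int\varphi\,d\nu$ is feasible and that $\|v\|_\lambda^2=\Omega[\nu]=\Lambda_S(z)^2$.

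The functional $\Lambda_S(z)$ is sublinear and nonincreasing in $z$, and nondecreasing in $S$.

### A.3 The Matérn model

Suppose Assumption 3 holds. Let $\mathcal K\colon L^2\to\mathscr H$ be the kernel integral operator, which is the adjoint of the embedding. The Green function property gives $\mathcal L\mathcal Kf=f$, $\|\mathcal Kf\|_{H^{2m}}\asymp\|f\|_2$ and $H_0^{2m}[0,1]\subset\mathcal KL^2$.

Since $\Sigma=\mathcal KA$, the map $\Sigma_\lambda^{-1}\mathcal K$ is a bijection from $L^2$ onto $\mathcal KL^2$, with inverse $A+\lambda\mathcal L$. Since $Q_\lambda=\mathcal KR_\lambda$, we may take
$$G=(-1)^m(A+\lambda\mathcal L)^{-1}R_\lambda^{1/2}\dot B.$$
Thus $\mathcal D=\mathcal KL^2$, and
$$\|v\|_\lambda=\|R_\lambda^{-1/2}(A+\lambda\mathcal L)v\|_2\asymp\|v\|_2+\lambda\|v\|_{H^{2m}}.\tag{A.3}$$
For the last relation, write $v=\mathcal Kf$ and expand $\|A^{-1/2}(Av+\lambda f)\|_2^2$. The cross term $2\lambda\langle\mathcal Kf,f\rangle_2$ is nonnegative.

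Fix $\chi\in C_c^\infty(0,1)$ equal to one near $I$. Taking $v=\chi x^k/k!$ in (A.1) verifies Assumption 2 and gives
$$\Lambda_S(z)\lesssim\|z\|_\infty.\tag{A.4}$$
Finally, for a fixed $\beta\in C_c^\infty(\operatorname{int}I)$ and a regular grid of spacing $\Delta$,
$$\Big|\Delta\sum_{x\in S}\beta(x)v^{(k)}(x)\Big|\lesssim(1+\Delta^q/\lambda)\|v\|_\lambda.\tag{A.5}$$
By Poisson summation, the Riemann sum differs from $\int\beta v^{(k)}$ by $O(\Delta^q\|v\|_{H^{2m}})$. The integral is at most $\|\beta^{(k)}\|_2\|v\|_2$ in absolute value, and (A.3) gives (A.5).

## B Proofs for Section 3

**Proof of Theorem 3.1.**

*Step 1: the limit law.* Take increasing finite sets $S_j$ with dense union in $S$. Then $W(S_j)\uparrow W(S)\le C\|Z\|_\infty^2$, which has all moments. Each $W(S_j)$ is the squared norm of a Gaussian projection onto the cone generated by $\{-V^{1/2}\varphi(x):x\in S_j\}$. The corresponding face dimensions satisfy $M_j\le\#S_j$ and $\mathbb EM_j=\delta_\lambda(S_j)\le\delta_\lambda(S)$. Their laws are therefore tight, and any limit point supplies the weights in Part 1.

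By Carathéodory's theorem, $W(S_j)$, when positive, is attained by a measure with at most $M_j$ atoms. By Fatou's lemma, $M=\liminf M_j$ has mean at most $\delta_\lambda(S)$. Along a subsequence with $M_j=M$, these measures converge weakly to a maximizer for $S$ with at most $M$ atoms. This proves Part 2.

*Step 2: uniform covariance estimation.* With $L=L_T$, the Bartlett weights give
$$\operatorname{tr}\widehat Q=\frac1{T(L+1)}\sum_{j=1-L}^{T}\Big\|\sum_{t\in[j,j+L]\cap[1,T]}\widehat\xi_t\Big\|^2.$$
With $\xi_t$ in place of $\widehat\xi_t$, this has bounded mean by the covariance inequality in Section A.1. Also $\max_t\|\widehat\xi_t-\xi_t\|\le C\|\widehat h-h_\lambda\|=O_p(T^{-1/2})$. Hence $\operatorname{tr}\widehat V\le\lambda^{-2}\operatorname{tr}\widehat Q=O_p(1)$.

It follows that $\widehat\Omega$ is stochastically equicontinuous, so (2.1) yields $\|\widehat\Omega-\Omega\|_\infty\to0$ in probability. The map $h\mapsto\langle h,\varphi\rangle$ is compact from $\mathscr H$ to $C(I)$. The trace bound therefore also gives tightness, and the conditional law of $\widehat Z$ in $C(I)$ converges weakly, in probability, to that of $Z$.

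*Step 3: calibration.* For $\Omega'$ uniformly close to $\Omega$,
$$\sup_S|\Lambda_S(z';\Omega')-\Lambda_S(z;\Omega)|\le C\big(\|z'-z\|_\infty+\|z\|_\infty\|\Omega'-\Omega\|_\infty\big).$$
Thus the law of $\Lambda_S(\sqrt T(\widehat\theta-\theta);\widehat\Omega)$ approaches that of $W(S)^{1/2}$ in Lévy distance, uniformly in $S$. So does the conditional law of $\Lambda_S(\widehat Z;\widehat\Omega)$, in probability.

The distribution function of $W(S)^{1/2}$ is 1-Lipschitz on $(0,\infty)$, because all chi densities are bounded by one. It is also at most $\Phi$, as a point mass $\nu$ shows. Hence, for small $\epsilon$, the critical value lies between the $(1-\alpha\pm\epsilon)$-quantiles of $W(S_T)$ with probability tending to one. The centered statistic therefore exceeds it with probability tending to $\alpha$.

Monotonicity of $\Lambda_S$ gives both size statements. Consistency follows by taking $\nu$ to be a point mass, since the critical values are $O_p(1)$. ∎

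## C Proofs for Section 4

### C.1 Order of the degrees of freedom

**Proof of Theorem 4.1.**

*Step 1: upper bound.* By Step 1 of Appendix B, it suffices to show that $\delta_\lambda(I)\lesssim d$. Divide $I$ into $\lceil d\rceil$ equal cells. Let $\mathcal D_0$ consist of the $v\in\mathcal D$ whose derivatives of orders $k,\dots,2m-1$ vanish at every left endpoint. Expand $G$ in an orthonormal basis of $\mathcal D$ adapted to $\mathcal D_0^\perp\oplus\mathcal D_0$, and write $G=G_1+G_0$ accordingly. Then $\mathbb E\|G_1\|_\lambda^2\le q\lceil d\rceil$.

For $v\in\mathcal D_0$ and $x\in I$, Taylor's formula and (A.3) give
$$|v^{(k+1)}(x)|\lesssim d^{3/2-q}\|v^{(2m)}\|_2\lesssim d^{3/2}\|v\|_\lambda.$$
Hence $\mathbb E\,G_0^{(k+1)}(x)^2\lesssim d^3$. Since $G_0^{(k)}$ vanishes at each left endpoint, its maximal absolute value $b_i$ on cell $i$ satisfies $\mathbb Eb_i^2\lesssim d$.

Let $u=\sum_ib_i\chi_i$, where $\chi_i\ge0$ is a smooth bump of width $O(1/d)$ equal to one on cell $i$. Then $\chi\mathcal I^ku-G_1$ is feasible in (A.2) for $z=Z$, and
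$$\mathbb E\|\chi\mathcal I^ku\|_\lambda^2\lesssim\mathbb E\big(\|u\|_2^2+\lambda^2\|u\|_{H^q}^2\big)\lesssim d^{-1}\sum_i\mathbb Eb_i^2\lesssim d.$$

*Step 2: coarse grids.* Suppose $n=O(N)$. Place disjoint intervals of length $c/N$ around the grid points. The rescaled Sobolev inequality on these intervals gives
$$\sum_{x\in S}v^{(k)}(x)^2\lesssim N^{2k+1}\|v\|_\lambda^2.$$
Conversely, bumps supported in these intervals realize any vector $y$ of $k$th derivatives on $S$ with $\|v\|_\lambda^2\lesssim N^{-2k-1}|y|^2$. By (A.1), in the order of quadratic forms,
$$\operatorname{Cov}(Z|_S)\asymp N^{2k+1}\mathrm{Id}.\tag{C.1}$$
Thus $W(S)\gtrsim N^{-2k-1}\sum_{x\in S}(Z(x)_-)^2$, and $\delta_\lambda(S)\gtrsim n$.

*Step 3: finer grids.* Suppose $n>N$. By passing to a regular subgrid, we may assume that $1/\Delta\asymp\min\{n,d\}$. Choose a nonnegative $\beta\in C_c^\infty(\operatorname{int}I)$ equal to one on the middle half of $I$. That half contains of order $1/\Delta$ disjoint blocks of $q+1$ consecutive grid points. Let $\nabla_j$ be the $q$th difference over block $j$.

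A single bump of width $\Delta$, centered at the first point of the block, can be scaled so that $|\nabla_jv^{(k)}|=1$ and
$$\|v\|_\lambda\lesssim\Delta^{k+1/2}(1+\lambda\Delta^{-2m})\lesssim\lambda\Delta^{1/2-q}.$$
By (A.1), $\mathbb E|\nabla_jZ|\gtrsim\Delta^{q-1/2}/\lambda$.

Now let $v$ attain (A.2) for $z=Z$. Since $Z+v^{(k)}\ge0$ on $S$,
$$\sum_j|\nabla_jZ|\le2^q\sum_{x\in S}\beta(x)\big(Z(x)+v^{(k)}(x)\big)+\Delta^{q-1}\int_I|v^{(2m)}|.$$
Take expectations, and use $\mathbb EZ=0$, (A.3), (A.5) and $\Delta^q\gtrsim\lambda$. This gives
$$\Delta^{q-3/2}/\lambda\lesssim(\Delta^{q-1}/\lambda)\,\mathbb E\|v\|_\lambda.$$
Hence $\delta_\lambda(S)\ge(\mathbb E\|v\|_\lambda)^2\gtrsim1/\Delta$. ∎

### C.2 The variational limit

We first solve the local problem, and then show how local and global costs separate.

**Lemma C.1 (Local problem).** *We have $0<\gamma_q<\infty$. For every $\epsilon>0$, the following statements hold.*

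1. *There is $K\ge2$ such that, for each fixed interval $J$ and with probability tending to one as $b\to\infty$, every $F\in B+H^q(J)$ satisfies*
$$\mathcal E(F;J)+2b\int_J(F+KF_-)\ge(\gamma_q-\epsilon)b^\rho|J|.$$
2. *There are $\ell>0$ and a nonnegative $\widetilde F\in B+H^q_{\rm loc}(\mathbb R)$, given by a measurable function of $\dot B$ that commutes with shifts by $\ell$, such that*
$$e=\ell^{-1}\mathbb E\,\mathcal E(\widetilde F;[0,\ell])\quad\text{and}\quad\mu=\ell^{-1}\mathbb E\int_0^\ell\widetilde F$$
*satisfy $\mu>0$ and $e+2\mu\le\gamma_q+\epsilon$.*

**Proof.** Call $\mathcal E(F;J)+2\int_JF$ the cost of $F$ on $J$. It is unchanged when a polynomial of degree below $q$ is added to $B$. Minimal costs on disjoint intervals are therefore independent and superadditive, and their laws are translation invariant.

*Step 1: finiteness and positivity.* Let $P_i$ be the Taylor polynomial of $B$ of degree $q-1$ at $i\in\mathbb Z$, and let $b_i=\sup_{[i-1,i+1]}|B-P_i|$. Take a smooth partition of unity $(\chi_i)$ consisting of translates supported in these intervals. Then $F=\sum_i\chi_i(B-P_i+b_i)$ is nonnegative. Its costs on the intervals $[i,i+1]$ are identically distributed and have all moments. Hence $\mathbb E\Psi(\ell)^2\le C\ell^2$ for $\ell\ge1$, and superadditivity gives $\gamma_q<\infty$.

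A bound on the cost bounds $F-B$ in $H^q$, so minimizers exist by weak compactness. The function $F=0$ is inadmissible because $B\notin H^q$. Thus $\gamma_q>0$, and $\mu>0$ in Part 2.

*Step 2: Part 1.* Let $\Psi_K(\ell)$ be the infimum of the left side for $J=[0,\ell]$ and $b=1$. Since $F+KF_-\ge|F|$, the same compactness gives $\Psi_K(\ell)\uparrow\Psi(\ell)$ as $K\to\infty$. Choose $\ell_0$ and $K$ with $\mathbb E\Psi_K(\ell_0)>(\gamma_q-\epsilon)\ell_0$. By Brownian scaling, the infimum for general $(J,b)$ has the law of $\Psi_K(b^\rho|J|)$. Superadditivity and the law of large numbers prove the claim.

*Step 3: Part 2.* Let $\ell$ be a large cube and $M=\ell^{2/3}$. On $[i\ell,(i+1)\ell+M]$, choose $F_i\ge0$ with cost within one of the minimum $\Psi_i$, using the same measurable rule for each $i$.

The domains of $F_i$ and $F_{i+1}$ share $M$ unit intervals. On at least one of them, their combined cost is at most $r_i=(\Psi_i+\Psi_{i+1}+2)/M$. There the $L^1$ norm of $F_i-F_{i+1}$ and the squared $L^2$ norm of its $q$th derivative are $O(r_i)$. Hence $\|F_i-F_{i+1}\|_{H^q}^2\le C(r_i+r_i^2)$ on that interval.

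Define $\widetilde F$ by passing from $F_i$ to $F_{i+1}$ across the first such interval, using a smooth convex combination. Its mean cost per period is at most
$$\gamma_q(\ell+M)+C(1+\ell^2/M^2)=\gamma_q\ell+O(\ell^{2/3}).$$
Taking $\ell$ large proves the claim. ∎

**Lemma C.2 (Separation of scales).** *Suppose Assumptions 3 and 4 hold. If $\lambda\to0$, $\|v_\lambda\|_\lambda$ is bounded and $v_\lambda\to g$ weakly in $L^2$, then*
$$\|v_\lambda\|_\lambda^2=\|R^{-1/2}Ag\|_2^2+\big\|s^{-1}\{p(v_\lambda-g)+(-1)^m\lambda v_\lambda^{(2m)}\}\big\|_2^2+o(1).$$

**Proof.** By (A.3) and interpolation, $\lambda\|v_\lambda\|_{H^{2m-1}}\to0$. Thus $y_\lambda=(A+\lambda\mathcal L)v_\lambda-Ag$ tends weakly to zero. Since $A-p$ is compact, $y_\lambda$ differs from the expression in braces by $o(1)$ in norm. Now expand $\langle Ag+y_\lambda,R_\lambda^{-1}(Ag+y_\lambda)\rangle_2$, and use $R_\lambda\to R$ and the compactness of $R^{-1}-s^{-2}$. ∎

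**Proof of Theorem 4.2.** By (A.4) and the continuity of $\mathcal C$, we may take $\eta$ smooth. Fix a small $\epsilon>0$. Constants denoted by $C$ do not depend on $\epsilon$.

*Step 1: reduction to integrated white noise.* Choose a step function $s_0$ with $|s_0/s-1|\le\epsilon$. Divide its intervals of constancy into cells with lengths between $1/(\epsilon d)$ and $2/(\epsilon d)$. Let $P$ be the orthogonal projection onto cellwise polynomials of degree below $2m$. It has rank at most $2m\epsilon d$, so $\|P\dot B\|_2^2\le C\epsilon d$ with probability tending to one. Put
$$U=\lambda^{-1}\mathcal I^{2m}s_0(1-P),\qquad G_*=U\dot B,\qquad Z_*=G_*^{(k)}.$$
Functions in the range of $U$ vanish with their first $2m-1$ derivatives at every cell endpoint. In particular, they belong to $\mathcal D$. Integrating within one cell gives
$$\sup_x\mathbb E\,G_*^{(j)}(x)^2\le C_\epsilon\,d^{1+2(j-k)},\qquad0\le j<2m.\tag{C.2}$$
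On each interval where $s_0$ is constant,
$$(\lambda Z_*/s_0-B)^{(q)}=-P\dot B.\tag{C.3}$$

By (C.2) and $k\ge1$, the operator $(A+\lambda\mathcal L)U-(-1)^ms_0(1-P)$ tends to zero in Hilbert–Schmidt norm. Also $R^{1/2}-s$ is compact, by polynomial approximation of the square root. Hence, for small $\lambda$, $R_\lambda^{1/2}-s_0$ is a fixed finite-rank operator plus an operator of norm at most $C\epsilon$. Consequently,
$$G-G_*=(A+\lambda\mathcal L)^{-1}(E_1+E_2)\dot B,\qquad\|E_1\|_{\rm op}\le C\epsilon,\quad\|E_2\|_{\rm HS}^2\le C\epsilon d.$$
The $E_2$ term has mean squared $\|\cdot\|_\lambda$-norm at most $C\epsilon d$. The $E_1$ term has covariance at most $C\epsilon^2V$. By Jensen's inequality and Theorem 4.1, the mean of $\Lambda_S^2$ at its $k$th derivative is at most $C\epsilon^2d$. Sublinearity and symmetry now give
$$\mathbb E\big|\Lambda_S(Z+\sqrt d\,\eta)-\Lambda_S(Z_*+\sqrt d\,\eta)\big|^2\le C\epsilon d.\tag{C.4}$$

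*Step 2: compactness.* For the lower bound we may assume that $S$ is finite, with $\Delta d\to0$. Let $\sqrt d\,v$ attain (A.2) for $z=Z_*+\sqrt d\,\eta$. Then $\|v\|_\lambda=O_p(1)$, and
$$f=Z_*/\sqrt d+\eta+v^{(k)}\ge0\quad\text{on }S.$$
Fix a compact interval $I'\subset\operatorname{int}I$, enlarge it to the neighboring grid points, and write $\|\cdot\|_1$ for the $L^1$ norm there. By (A.5) and (C.2), $\Delta\sum_{S\cap I'}f=O_p(1)$. Therefore
$$\|f\|_1\le O_p(1)+\Delta\|f'\|_1,\qquad\|f_-\|_1\le\Delta\|f'\|_1.$$
The interpolation inequality $\|v^{(k+1)}\|_1\lesssim d\|v^{(k)}\|_1+d^{1-q}\|v^{(2m)}\|_1$, together with (A.3) and (C.2), gives $\|f'\|_1\lesssim d\|f\|_1+O_p(d)$. Since $\Delta d\to0$, we conclude that
$$\|v^{(k)}\|_1=O_p(1),\qquad\|f_-\|_1=o_p(1).\tag{C.5}$$

*Step 3: lower bound.* Fix a smooth $\beta\ge0$ supported in $I'$, and a step function $\beta_0$ with $0\le\beta_0\le\beta$. Partition $I'$ into finitely many intervals $J$ on which $s_0$ and $\beta_0$ are constant. Where $\beta_0>0$, apply Lemma C.1(1) with $F=\lambda\sqrt d\,f/s_0$ and $b=s_0\beta_0d^{q+1/2}$. Summing and using (C.5),
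$$d^{-1}\sum_J\mathcal E(F;J)\ge(\gamma_q-\epsilon)\int(s_0\beta_0)^\rho-2\int\beta f-o_p(1).$$

Restrict attention to events of probability arbitrarily close to one on which the $O_p$ terms are bounded and the $o_p$ terms vanish uniformly. Take any sequence $\lambda\to0$ and any sequence of outcomes in these events. Along a subsequence, $v\to g$ weakly in $L^2[0,1]$. By (C.5) and compact embedding, the convergence is strong in $L^2(I')$.

Since $G_*\to0$ in $L^2$, we have $\int\beta f\to\int\beta\eta+(-1)^k\langle\beta^{(k)},g\rangle_2$. Moreover, $2|\langle\beta^{(k)},g\rangle_2|\le\|R^{-1/2}Ag\|_2^2+\|\beta\|_*^2$. Hence
$$\|R^{-1/2}Ag\|_2^2+d^{-1}\sum_J\mathcal E(F;J)\ge(\gamma_q-\epsilon)\int(s_0\beta_0)^\rho-2\int\beta\eta-\|\beta\|_*^2-o(1).$$
By (C.3),
$$(F-B)^{(q)}=\sqrt d\,\lambda(v^{(2m)}+\eta^{(q)})/s_0-P\dot B.$$
Lemma C.2 and strong convergence on $I'$ therefore bound the square root of the left side by $(1+C\epsilon)\|v\|_\lambda+C\sqrt\epsilon+o(1)$.

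The resulting lower bound on $\|v\|_\lambda$ does not involve $g$, so it holds in probability. Use (C.4), let $\epsilon\downarrow0$, and let $\beta_0\uparrow\beta$. Smooth nonnegative functions supported in $\operatorname{int}I$ are dense in the feasible set of (4.1), by shrinking supports and mollifying. Thus
$$d^{-1}\Lambda_S(Z+\sqrt d\,\eta)^2\ge\mathcal C(\eta)-o_p(1).$$

*Step 4: a feasible correction.* For the upper bound we may take $S=I$. Let $\widetilde F,e,\mu$ be as in Lemma C.1(2), and fix a positive step function $\tau$ on $I$. On each interval $J$ where $s_0$ and $\tau$ are constant, put $t=\tau d$ and
$$F_J(x)=t^{1/2-q}\widetilde F(tx),$$
where $\widetilde F$ is built from the rescaled process $t^{q-1/2}B(\cdot/t)$. By the ergodic theorem, $d^{-1}\mathcal E(F_J;J)\to e\tau|J|$ in probability. Likewise, the indefinite integral of $s_0F_J/(\lambda\sqrt d)$ converges uniformly in probability to that of
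$$f_\tau=\mu s_0\tau^{1/2-q}.$$

Set $u=(s_0F_J/\lambda-Z_*)/\sqrt d$ on each $J$, and $u=0$ outside $I$. Then $Z_*+\sqrt d\,u\ge0$ on $I$.

We next smooth $u$ at each of the finitely many endpoints $x_0$. By stationarity, (C.2) and (C.3), the function $y\mapsto u(x_0+y/d)$ has $H^q$ norm $O_p(1)$ on $[-1,0]$ and on $[0,1]$. By (C.2), also $\bar u=\sup_{|x-x_0|\le1/d}|Z_*(x)|/\sqrt d=O_p(1)$. On this window, replace $u$ by a convex combination of $u$ and the constant $\bar u$, using a smooth cutoff at scale $1/d$ that selects $\bar u$ near $x_0$. This preserves feasibility and puts $u$ in $H^q$. It changes $u$ in $L^1$, and the piecewise derivative $\lambda u^{(q)}$ in $L^2$, by $o_p(1)$.

Choose any $w\in C_c^\infty(0,1)$ with $w^{(k)}=\eta$ on $I$, and put $v=\chi\mathcal I^ku-w$. Then $\sqrt d\,v$ is feasible for $Z_*+\sqrt d\,\eta$. In $L^2$,
$$v\xrightarrow{p}g=\chi\mathcal I^k(f_\tau\mathbf 1_I)-w,\qquad\lambda v^{(2m)}-\lambda u^{(q)}\xrightarrow{p}0.$$
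The second statement holds because $\mathcal I^ku$ is a polynomial with $O_p(1)$ coefficients wherever $\chi\ne1$. Lemma C.2 and (C.3) give
$$\frac{\Lambda_I(Z_*+\sqrt d\,\eta)}{\sqrt d}\le(1+C\epsilon)\Big(\|R^{-1/2}Ag\|_2^2+e\int_I\tau\Big)^{1/2}+C\sqrt\epsilon+o_p(1).\tag{C.6}$$

*Step 5: optimization.* As $w$ varies, $g$ ranges over a dense subset of $\{g\in L^2:g^{(k)}=f_\tau-\eta\text{ in }\operatorname{int}I\}$. The orthogonal complement of the directions of this affine space is $\{\beta^{(k)}:\beta\in H_0^k(I)\}$. By the projection theorem,
$$\inf_w\|R^{-1/2}Ag\|_2^2=\max_{\beta\in H_0^k(I)}\Big\{2\int\beta(f_\tau-\eta)-\|\beta\|_*^2\Big\}.$$
The right side is a squared Hilbert norm of $f_\tau-\eta$. The term $e\int\tau$ is a convex function of $f_\tau$ on the convex set of positive step functions. Fenchel's duality theorem therefore allows us to exchange the infimum over $\tau$ with the maximum over $\beta$.

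If $\beta$ is negative somewhere, the infimum over $\tau$ is $-\infty$. If $\beta\ge0$, let $\tau$ approach $(s_0\beta)^\rho$ uniformly from above. Since $1+\rho(\frac12-q)=\rho$,
$$\inf_\tau\int(e\tau+2\beta f_\tau)\le(e+2\mu)\int(s_0\beta)^\rho\le(\gamma_q+\epsilon)\int(s_0\beta)^\rho.$$
The infimum over $(w,\tau)$ of the bracket in (C.6) is thus at most the value of (4.1) with $(\gamma_q+\epsilon,s_0)$ in place of $(\gamma_q,s)$. Using (C.4) and letting $\epsilon\downarrow0$ proves the upper bound.

Finally, $\Lambda_S(Z)$ is a supremum of centered Gaussian variables of variance at most one. Its variance is at most one by the Gaussian Poincaré inequality. Convergence in probability therefore implies $\delta_\lambda(S)/d\to\mathcal C(0)$. ∎

### C.3 Local power

**Proof of Corollary 4.3.** The local term shifts $\sqrt T\,\widehat h$ by $a\widehat\Sigma_\lambda^{-1}\widehat\Sigma h$, which converges to $a\Sigma_\lambda^{-1}\Sigma h$. It changes the estimated scores uniformly by $O(T^{-1/2})$, and hence changes $\widehat V$ by $O_p(L_T/\sqrt T)$ in trace norm. The argument of Appendix B gives
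$$\pi_\lambda=\Pr\big(\Lambda_S(Z+a\eta_\lambda)^2>c_\lambda\big),\qquad\eta_\lambda=(\Sigma_\lambda^{-1}\Sigma h)^{(k)},$$
where $c_\lambda>0$ is the $(1-\alpha)$-quantile of $W(S)$. There is no atom at $c_\lambda$: the constant function is a Cameron–Martin direction for $Z$, along which $\Lambda_S$ is strictly decreasing while positive. Since $\Sigma$ is injective, $\eta_\lambda\to\eta=h^{(k)}$ uniformly.

*1.* By (C.1), the shift $a\eta_\lambda|_S$ has Mahalanobis norm $O(a\sqrt n\,N^{-k-1/2})=o(1)$. The shifted and unshifted laws therefore merge in total variation.

*2.* Theorem 4.2 and (A.4) give $c_\lambda/d\to\mathcal C(0)$ and $\Lambda_S(Z+t\sqrt d\,\eta_\lambda)^2/d\to\mathcal C(t\eta)$ in probability. If $\eta$ is negative somewhere, some feasible $\beta$ has $\int\beta\eta<0$, so $\mathcal C(t\eta)\to\infty$ as $t\to\infty$.

*3.* Strong concavity in (4.1) gives
$$0\le\mathcal C(t\eta)-\mathcal C(0)+2t\int\beta_*\eta\le Ct^2.$$
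The map $t\mapsto\Lambda_S(Z+t\sqrt d\,\eta)^2/d$ is convex. For fixed $t_0>0$ and large $d$, its difference quotient over $[0,d^{-1/2}]$ lies between those over $[-t_0,0]$ and $[0,t_0]$. Apply Theorem 4.2, let $t_0\downarrow0$, and use (A.4) to replace $\eta$ by $\eta_\lambda$. We obtain
$$\Lambda_S(Z+\eta_\lambda)^2=W(S)-2\sqrt d\int\beta_*\eta+o_p(\sqrt d).$$
By Section A.1, $W(S)$ is asymptotically normal, with variance between $2\delta_\lambda(S)$ and $4\delta_\lambda(S)$. For $S=I$, this follows by approximation with finite grids. The stated formula thus holds with $e_\lambda=4d\|\beta_*\|_*^2/\operatorname{Var}W(S)$. By (4.2) and Theorem 4.2, this number is within $o(1)$ of $[\frac1{2q},\frac1q]$, and the difference can be absorbed in the remainder. ∎
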